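# The Neighbor-Degree Profile of a Barabási–Albert Graph Is Not Flat

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rate equations predict that the neighbors of degree-$k$ vertices in a Barabási–Albert graph have mean degree $\frac m2\log n$ for all large $k$. We show that a single graph follows this prediction only up to $k\approx n^{1/4}$. Its profile then falls to $\frac m3\log n$ at $k\approx n^{1/3}$ and rises again as $m\log k$. Almost all observed degree values lie at the bottom of this dip. We determine the profile up to a bounded error, find a stable limit on the falling branch, and obtain the corresponding regimes for every attachment offset $\delta>-m$. We then analyze the log-degree slope test of Hui and Wang. Its statistic converges to $\mathcal N(0,m/(m+1))$ on the Barabási–Albert graph, and to $\mathcal N(0,1)$ after degree-preserving rewiring. The test therefore rejects this growth model less often than a degree-matched null. For $\delta<0$ the statistic tends to $-\infty$.

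**Keywords:** Neighbor degree, preferential attachment, stable limit, self-averaging, goodness of fit.

## 1 Introduction

An analyst usually observes one network. In a coauthorship or reply graph, a small degree is shared by thousands of vertices, while a large degree may belong to a single author or user. A plot of mean neighbor degree against degree thus compares averages over samples of very different sizes. When neighbor degrees are heavy tailed, sample size alone can bend the plot. This paper determines the resulting shape under preferential attachment (PA).

Let $D_v$ be the degree of $v$, and let $S_v$ be the sum of the degrees of its neighbors. The profile of interest is
$$
T_k=\frac1{k\,n(k)}\sum_{v\in\mathcal V(k)}S_v,\qquad \mathcal V(k)=\{v:D_v=k\},\quad n(k)=|\mathcal V(k)|.
$$
For PA with $m$ edges per vertex and offset $\delta>0$, Hui and Wang (2026) show that a degree-$k$ root of the local limit has mean neighbor degree close to $(m+\delta)\log k$. They build a test on the slope of $T_k$ against $\log k$. Their theory leaves out the Barabási–Albert (BA) case $\delta=0$ (Barabási and Albert 1999). There, extrapolation suggests $T_k\approx m\log k$, whereas rate equations give the flat profile $\frac m2\log n$ (Barrat and Pastor-Satorras 2005). Which profile does one BA graph display, and what does the slope test see?

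Each prediction holds on part of the degree range, and a third regime separates them. For $k=n^{\theta+o(1)}$, given that degree $k$ occurs, we prove
$$
\frac{T_k}{m\log n}\xrightarrow{\mathbb P}
\begin{cases}
1/2,&0<\theta\le 1/4,\\
1-2\theta,&1/4\le\theta\le1/3,\\
\theta,&1/3\le\theta<1/2.
\end{cases}
$$
The slope statistic nevertheless stays bounded in probability.

The closest rigorous work is that of Krot and Ostroumova Prokhorenkova (2017). They compute $\mathbb ET_k$ for a class of PA models with finite degree variance. For infinite variance they conjecture formulas of the rate-equation type, and they leave concentration and limit laws open. Our results confirm single-graph versions of these formulas below the square root of the maximum degree and show that they fail above it. Patularu and van der Hoorn (2026) study neighbor degrees through local convergence, which concerns fixed $k$.

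For static null models, Yao et al. (2018) obtain a stable limit in the configuration model. Stegehuis (2017) finds a plateau followed by a decay in several simple-graph models, and points out that mean and typical profiles can differ. Her statistic pools nearby degrees, and the decay comes from the ban on parallel edges. In both papers the stable law is inherited from the random degrees or weights. Our dip concerns individual degree classes, and its stable fluctuations persist when all degrees are held fixed.

There are three contributions. First, we prove a variance bound and a decoupling bound for edge sums in a PA graph conditioned on its degrees. Second, we use them to find the profile for all $m$ and $\delta$ at polynomially large degrees. Third, we determine the limit of the slope statistic for every $\delta\le0$, with the data-dependent window used in practice.

Section 2 describes the conditioned graph. Section 3 gives the profile, Section 4 treats the test, and Section 5 concludes. Proofs are in the appendix. We write $\Phi$ for the standard normal distribution function and $\psi$ for the digamma function. A subscript $D$ on $\mathbb P$, $\mathbb E$ or $\operatorname{Var}$ denotes conditioning on $(D_1,\dots,D_n)$.

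## 2 Conditional Structure of Preferential Attachment Graphs

### 2.1 Preferential attachment

Fix an integer $m\ge1$ and $\delta>-m$. Vertex 2 sends $m$ edges to vertex 1. Each vertex $v=3,\dots,n$ then sends $m$ edges, one at a time, choosing $u<v$ with probability proportional to the current degree of $u$ plus $\delta$. This is the sequential model of Berger et al. (2014). It has no loops, and parallel edges count with multiplicity in $D_v$ and $S_v$. For $m=1$ it agrees with the model of Hui and Wang. For $m\ge2$ they forbid parallel edges, and we do not treat that variant.

Put
$$
a=m+\delta,\quad c=2m+\delta,\quad \gamma=\frac mc,\quad \alpha=\frac am=\frac1\gamma-1,\quad \kappa=\frac{\Gamma(a+1/\gamma)}{\gamma\,\Gamma(a)} .
$$
In the BA case, $\gamma=1/2$, $\alpha=1$ and $\kappa=2m(m+1)$. The maximum degree has order $n^\gamma$. We call $k=k_n$ a *hub sequence* if $n^\varepsilon\le k\le n^{\gamma-\varepsilon}$ for some fixed $\varepsilon>0$. The quantities
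$$
J_k=nk^{-1/\gamma},\qquad N_k=\kappa J_k/k
$$
are the order of the birth time of a degree-$k$ vertex and the approximate mean of $n(k)$.

### 2.2 Conditioning on the degrees

Degree classes and test windows are functions of the degree sequence, so we condition on that sequence. Give each $v\ge2$ its $m$ outgoing *stubs*. A stub $s$ has owner $v(s)$ and destination $\tau_s<v(s)$. Vertex $u$ receives $q_u$ stubs, where $q_1=D_1$ and $q_u=D_u-m$ otherwise. Let
$$
R_u=\sum_{w\le u}D_w-2m(u-1)
$$
be the number of edges between $\{1,\dots,u\}$ and its complement.

**Proposition 2.1 (Conditional law).** *Given the degrees, the graph can be generated as follows. For $u=n-1,\dots,1$, add the stubs of $u+1$ to a pool, and let $u$ remove $q_u$ of the $R_u$ pooled stubs uniformly at random. A stub of $v$ has destination $u<v$ with probability*
$$
p(v,u)=\frac{q_u}{R_u}\prod_{u<w<v}\Big(1-\frac{q_w}{R_w}\Big)=\frac{q_u}{R_{v-1}}\prod_{w=u}^{v-2}\Big(1-\frac m{R_w}\Big).\tag{1}
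$$

This is the ordered random graph of Karrer and Newman (2009), who also computed its edge probabilities. The next result controls the dependence between destinations.

**Proposition 2.2 (Variance and decoupling).** *For each stub $s$, let $f_s$ be a function on the vertices that may depend on the degrees.*

*(i) If the $f_s$ are real, then*
$$
\operatorname{Var}_D\sum_sf_s(\tau_s)\le2\sum_s\operatorname{Var}_Df_s(\tau_s).
$$

*(ii) If the $f_s$ are complex with $|f_s|\le1$, put $\omega_s(u)=|f_s(u)-\sum_{w<u}p(u,w)f_s(w)|$. Then*
$$
\Big|\mathbb E_D\prod_sf_s(\tau_s)-\prod_s\mathbb E_Df_s(\tau_s)\Big|\le\frac12\sum_{u\ge2}q_u\Big(\sum_{s:\,v(s)>u}\frac{\omega_s(u)}{R_{v(s)-1}}\Big)^2 .
$$

Part (i) is an ordered analogue of the variance bound for random permutations in Hoeffding (1951). Its proof uses a discrete form of the hazard-rate identity of Efron and Johnstone (1990).

## 3 Asymptotics of the Neighbor-Degree Profile

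Throughout this section $k$ is a hub sequence, and statements about $T_k$ are conditional on $n(k)>0$. That event has probability tending to one when $N_k\to\infty$.

### 3.1 Two thresholds in the BA graph

Let $\hat\mu_0=\sum_vD_v^2/\sum_vD_v$ be the level predicted by a degree-matched rank-one null. Let $\mathcal S_1$ be the stable variable of index one with characteristic function $e^{m\Psi(\lambda)}$, where
$$
\Psi(\lambda)=\int_0^\infty\big(e^{i\lambda z}-1-i\lambda z\mathbf 1\{z\le1\}\big)z^{-2}\,dz .
$$

**Theorem 3.1 (BA profile).** *Let $\delta=0$. Then*
$$
T_k=m\log\min\{k\,n(k),\sqrt n\}+O_{\mathbb P}(1).\tag{2}
$$
*Moreover, $\hat\mu_0=\frac{m+1}2\log n+O_{\mathbb P}(1)$, and the following hold.*

*(i) If $k\ll n^{1/4}$, then $T_k-\frac m{m+1}\hat\mu_0\xrightarrow{\mathbb P}0$.*

*(ii) If $n^{1/4}\ll k\ll n^{1/3}$, then*
$$
T_k-m\log\frac{2m(m+1)n}{k^2}\xrightarrow{d}\mathcal S_1-m\psi(m+2)-\frac m{m+1}.
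$$

*(iii) If $n^{1/3}=O(k)$, then $T_k=m\log k+O_{\mathbb P}(1)$.*

The graph has order $n^{1/3}$ distinct degrees, so the flat part contains a vanishing fraction of the plotted points.

**Corollary 3.2 (A typical degree class).** *Let $\delta=0$, and choose $K$ uniformly among the distinct degrees of the graph. Then $T_K=\frac m3\log n+O_{\mathbb P}(1)$.*

### 3.2 Other attachment offsets

Let $\xi_v=\lim_nn^{-\gamma}D_v$. For $\delta<0$, the sum $\Lambda=\sum_v\xi_v^2$ is positive and finite, and $\alpha<1$. In that case let $\mathcal S_\alpha$ be the positive stable variable with characteristic function $\exp\{a\int_0^\infty(e^{i\lambda z}-1)z^{-1-\alpha}dz\}$.

**Theorem 3.3 (General profile).**

*(i) If $\delta<0$ and $k\ll n^{\gamma/2}$, then*
$$
\frac{T_k}{n^{2\gamma-1}k^{1/\gamma-2}}\xrightarrow{\mathbb P}\frac{a\Lambda}\kappa.
$$

*(ii) If $\delta<0$ and $n^{\gamma/2}\ll k\ll n^{\gamma/(1+\gamma)}$, then*
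$$
\frac{T_k-a\log k}{N_k^{1/\alpha-1}}\xrightarrow{d}\mathcal S_\alpha .
$$

*(iii) If $\delta>0$, or if $\delta\le0$ and $n^{\gamma/(1+\gamma)}=O(k)$, then $T_k=(m+\delta)\log k+O_{\mathbb P}(1)$.*

Part (i) is the formula conjectured by Krot and Ostroumova Prokhorenkova (2017, Eq. (21)), with the random variable $\Lambda$ in place of its mean. By (ii) and (iii), that formula exceeds the typical value by a power of $n$ once $k\ge n^{\gamma/2+\varepsilon}$. Part (iii) also carries the logarithmic law of Hui and Wang to the finite graph, with a bounded error, and extends it to the rare degrees of every linear PA model.

### 3.3 The origin of the dip

**Remark 3.4 (Interpretation).** In the BA graph, the neighbor degrees of a hub have a tail of about $m/x$, cut off near $\sqrt n$. An average of $M$ such values is typically near $m\log\min\{M,\sqrt n\}$. A degree class supplies $M=k\,n(k)$ values, and this number is smallest near $k=n^{1/3}$. The first threshold is where a class loses contact with the oldest vertices, each of which has about $\sqrt n/k^2$ neighbors of degree $k$.

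## 4 The Log-Degree Slope Test

Let $K$ be an integer threshold determined by the degrees. Set $g(k)=(\log k-\bar x)\mathbf 1\{k\ge K\}$, where $\bar x$ is chosen so that
$$
\sum_vD_v\,g(D_v)=0.\tag{3}
$$
Written as a sum over vertices, the statistic in Method 4 of Hui and Wang (2026) is $Z_4=A/H$, with
$$
A=\sum_vg(D_v)S_v,\qquad H^2=\Big(\frac{\sum_vD_v^3}{\sum_vD_v}-\hat\mu_0^2\Big)Q,\qquad Q=\sum_vD_v\,g(D_v)^2 .
$$
Large positive values are read as evidence for PA. Their *quantile window* keeps a fixed upper fraction of the distinct degrees, such as $25\%$ or $50\%$. By Lemma A.4, it gives $K$ of order $n^{\gamma/(1+\gamma)}$.

**Theorem 4.1 (Slope statistic for $\delta\le0$).**

*(i) Let $\delta=0$, and suppose that $n^{1/6+\varepsilon}\le K\le n^{1/2-\varepsilon}$ with probability tending to one. This includes every quantile window. Then*
$$
Z_4\xrightarrow{d}\mathcal N\Big(0,\frac m{m+1}\Big).
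$$

*(ii) In the same setting, rewire the graph by a uniform perfect matching of its half-edges. On the rewired graph, $Z_4\xrightarrow{d}\mathcal N(0,1)$.*

*(iii) Let $\delta<0$ and use a quantile window. Then $Z_4\xrightarrow{\mathbb P}-\infty$.*

*The limits in (i) and (ii) also hold in probability for the conditional laws given the degrees.*

**Remark 4.2 (Power below the level).** At critical value $z>0$, the limiting power against BA is $1-\Phi(z\sqrt{1+1/m})$. At the one-sided $5\%$ level, this is $1.0\%$ for $m=1$ and $2.2\%$ for $m=2$. By part (ii), exact calibration against the configuration model gives the same limits. The loss is therefore not caused by using normal critical values with heavy tails. It does not contradict Hui and Wang, whose consistency statement assumes $\delta>0$.

The statistic misses the dip because it pools many classes. The few classes adjacent to very old vertices make up the deficit of the others. The variance comes from the oldest vertices, which have only $m/(m+1)$ times as many neighbors in the window as they do after rewiring. Part (iii) matters for interpretation, since PA itself produces a strongly negative slope when the degree tail is heavy enough.

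## 5 Conclusion

With infinite degree variance, the neighbor-degree profile of one PA graph follows the rate-equation prediction only below the square root of the maximum degree. Beyond that point it depends on the size of each degree class. The same graph can then look neutral, disassortative or assortative, depending on the range examined. Pooling restores neutrality in the BA case, which leaves the slope test with less power than its level. The level of the profile remains informative, because its flat part lies at the fraction $m/(m+1)$ of the null prediction.

These results are asymptotic, and we have not studied how large $n$ must be for the dip to be visible. Two further questions are the extension to the model without parallel edges and the behavior of the fitted Chung–Lu bootstrap.

## Appendix A Proofs

### A.1 Proofs for Section 2.2

**Proof of Proposition 2.1.** The normalizing constants of the attachment rule are deterministic. Hence the probability of an assignment $(\tau_s)$ is proportional to $\prod_u\prod_{j=m}^{D_u-1}(j+\delta)$, and the conditional law is uniform. The pool procedure gives every permitted assignment the same probability $\prod_u\binom{R_u}{q_u}^{-1}$. The first formula in (1) follows from the procedure, and the second from $R_w-q_w=R_{w-1}-m$. ∎

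**Proof of Proposition 2.2.** Make the draws one at a time. Draw $t$ is made by a vertex $u_t$ from a pool $P_t$, whose size $r_t$ is determined by the degrees. If a stub in $P_t$ is not drawn, the conditional law of its destination depends only on $t$. It is a mixture of the point mass at $u_t$ and $p(u_t,\cdot)$. Let $h_s(t)$ be the mean of $f_s$ under this law, with $h_s(t)=f_s(u_t)$ if $r_t=1$. Put $d_s(t)=f_s(u_t)-h_s(t)$.

Let $X_s(t)$ be the conditional mean of $f_s(\tau_s)$ after $t$ draws. It changes at draw $t$ only if $s\in P_t$, and then
$$
X_s(t-1)=h_s(t)+d_s(t)/r_t,\qquad X_s(t)=h_s(t)+d_s(t)\mathbf 1\{s\text{ is drawn}\}.
$$

(i) Orthogonality of increments gives
$$
\operatorname{Var}_Df_s(\tau_s)=\sum_t\mathbb P_D(s\in P_t)\frac{d_s(t)^2}{r_t}\Big(1-\frac1{r_t}\Big).
$$
The increment of $\sum_sX_s$ is the value $d_s(t)$ of the drawn stub minus its conditional mean. Its second moment is at most $\sum_s\mathbb P_D(s\in P_t)d_s(t)^2/r_t$. The claim follows because $1-1/r_t\ge1/2$ whenever $d_s(t)\ne0$.

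(ii) Put $\Pi(x)=\prod_{s\in P_t}(h_s(t)+x\,d_s(t)/r_t)$. The product of the $X_s$ over $P_t$ equals $\Pi(1)$ before the draw, and has conditional mean $\Pi(0)+\Pi'(0)$ after it. All factors have modulus at most one for $x\in[0,1]$. By Taylor's formula, the conditional drift of $\prod_sX_s$ has modulus at most
$$
\frac1{2r_t^2}\sum_{s\ne s'\in P_t}|d_s(t)d_{s'}(t)| .
$$
Here $|d_s(t)|\le\omega_s(u_t)$, and $d_s(t)=0$ if $u_t=1$. Since $1-2/r\le(1-1/r)^2$, we have $\mathbb P_D(s,s'\in P_t)\le\mathbb P_D(s\in P_t)\mathbb P_D(s'\in P_t)$. Finally, for $v(s)>u_t$,
$$
\mathbb P_D(s\in P_t)/r_t=p(v(s),u_t)/q_{u_t}\le1/R_{v(s)-1}.
$$
Summing the expected drifts proves the bound. ∎

### A.2 Auxiliary lemmas

Write
$$
x_v=(v/n)^\gamma,\quad W_v=D_v+\delta,\quad \Sigma_v=\sum_{u\le v}W_u=cv-2m+R_v,\quad \sigma_v=\frac{cv}{x_v}=cn\,x_v^\alpha,
$$
$$
\Delta_v=\sum_{u\le v}\{x_u^2W_u(W_u+1)-a(a+1)\},\qquad M_r=\sum_vD_v^r .
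$$
Note that $W_v$ and $D_v$ agree up to constant factors. Let $\mathcal G_v$ be generated by $D_{v+1},\dots,D_n$, so that $\Sigma_v$ is $\mathcal G_v$-measurable. Let $\phi(y)=y^ae^{-y}/\Gamma(a)$, and let $Y\sim\mathrm{Gamma}(a+1/\gamma,1)$. Then $\gamma\kappa\,\mathbb EY^{-\alpha}=a$. For $\delta=0$,
$$
\mathbb E\frac1Y=\frac1{m+1},\qquad\mathbb E\frac{\log Y}Y=\frac{\psi(m+1)}{m+1},\qquad\mathbb E\log Y=\psi(m+2)=\psi(m+1)+\frac1{m+1}.\tag{4}
$$

The first lemma uses the degree martingales of Móri (2005) and the urns of Berger et al. (2014).

**Lemma A.1 (Degree estimates).**

*(a) For $p\ge2$, $\|x_vD_v\|_p\le C_p$, $\|\Sigma_v/\sigma_v-1\|_p\le C_pv^{-1/2}$ and $\|\Delta_v\|_p\le C_pv^{1/2}$.*

*(b) Almost surely $n^{-\gamma}D_v\to\xi_v\in(0,\infty)$. If $r\gamma>1$, then $n^{-r\gamma}M_r\to\sum_v\xi_v^r$ in $L^1$.*

*(c) $\mathbb P(D_v=k)\le C/k$ for all $v$, $k$ and $n$.*

*(d) Put $y=kx_v$ and $\vartheta=(1+y)^2(|\Sigma_v/\sigma_v-1|+1/v+1/k)$. If $\vartheta$ is below a small constant, then*
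$$
\mathbb P(D_v=k\mid\mathcal G_v)=k^{-1}\phi(y)\{1+O(\vartheta)\}.
$$

*Proof.* Let $X_t$ be the total weight of $\{v\}$ or of $\{1,\dots,v\}$, taken $t$ edges after vertex $\max\{v,2\}$ is complete. It increases by one with probability $X_t/L_t$. Here $L_t=c(w-1)-2m+i$ if the current vertex $w$ has already placed $i$ edges. For each integer $j\ge1$,
$$
X_t(X_t+1)\cdots(X_t+j-1)\Big/\prod_{i<t}(1+j/L_i)
$$
is a martingale. Put $\Pi_t=\prod_{i<t}(1+1/L_i)$. Then $\|X_t\|_p\le C_pX_0\Pi_t$, and $\Pi_t=x_v^{-1}e^{O(1/v)}$ when $n$ vertices are complete.

We use Rosenthal's inequality for martingale differences $d_t$:
$$
\Big\|\sum d_t\Big\|_p\le C_p\Big\|\sum\mathbb E(d_t^2\mid\text{past})\Big\|_{p/2}^{1/2}+C_p\Big(\sum\mathbb E|d_t|^p\Big)^{1/p}.
$$
Since $\sum_t(L_t\Pi_{t+1})^{-1}\le1$, it gives $\|X_t/\Pi_t-X_0\|_p\le C_p\sqrt{X_0}$. The first two bounds in (a) and the convergence in (b) follow. Also $X_t\to\infty$, because $\sum_t1/L_t=\infty$. Once $X_t>1$, the process $\Pi_t/(X_t-1)$ is a nonnegative supermartingale. Hence $\xi_v>0$.

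For (c), the numbers $\pi_t(w)=w\,\mathbb P(X_t=w)$ satisfy
$$
\pi_{t+1}(w)=(1-w/L_t)\,\pi_t(w)+(w/L_t)\,\pi_t(w-1).
$$
On the support of $X_{t+1}$, this is a convex combination as soon as the other eligible vertices have total weight at least one. That condition can fail only for $v\le2$, and then only for boundedly many steps. Thus $\sup_{t,w}\pi_t(w)\le C$.

Given $\mathcal G_v$, with $v\ge2$, the $R_v$ later edges into $\{1,\dots,v\}$ choose between $v$ and its predecessors by a Pólya urn. The initial weights are $a$ and $b=cv-2m-a$. Therefore
$$
\mathbb E[W_v(W_v+1)\mid\mathcal G_v]=a(a+1)\frac{\Sigma_v(\Sigma_v+1)}{(cv-2m)(cv-2m+1)} .
$$
So the $u$th summand of $\Delta_v$ is bounded in $L^p$, and its conditional mean is $O(u^{-1/2})$ in $L^p$. Rosenthal's inequality, applied in decreasing order of $u$, completes (a). With $j=k-m$, the urn also gives
$$
\mathbb P(D_v=k\mid\mathcal G_v)=\frac{\Gamma(j+a)}{\Gamma(a)\,j!}\cdot\frac{\Gamma(a+b)\Gamma(b+R_v)}{\Gamma(b)\Gamma(a+b+R_v)}\cdot\prod_{i<j}\Big(1-\frac{b-1}{b+R_v-1-i}\Big).
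$$
Use $a+b+R_v=\Sigma_v$, $x_v=y/k$ and $k/\sigma_v=y/(cv)$. Up to relative errors $O(\vartheta)$, the three factors are $k^{a-1}/\Gamma(a)$, $x_v^a$ and $e^{-y}$. This is (d). ∎

By (a) and a diagonal argument, there is $\ell=n^{o(1)}$ with $\ell\ge\log^2n$ such that the event
$$
\Omega=\{x_vD_v\le\ell,\ \ |\Sigma_v/\sigma_v-1|\le\ell v^{-1/2},\ \ |\Delta_v|\le\ell v^{1/2}\ \text{ for all }v\le n\}
$$
has probability $1-O(n^{-2})$. By (b), $\Omega'=\Omega\cap\{D_1\ge n^\gamma/\ell\}$ has probability $1-o(1)$. On $\Omega$,
$$
\sum_{u\le w}(x_uD_u)^2\le C(w+\ell^2).\tag{5}
$$
We write $\tilde O(b)$ for a quantity bounded by $C\ell^Cb$, and $\eta$ for a positive constant that may change between lines. Put
$$
v_0=\ell^6,\qquad e_v=v^{-1/2}+x_v+n^{-1/4}.
$$

For a hub sequence $k$, write $J=J_k$, $N=N_k$, $v_1=J\ell^{1/\gamma}$ and $y_v=kx_v=(v/J)^\gamma$. Then $\sigma_v=cJk\,y_v^\alpha$.

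**Lemma A.2 (Ages within a class).** *We have $\mathbb P(n(k)>0)\ge(1-o(1))N/(1+N)$. Given $n(k)>0$, the event $\Omega\cap\{\mathcal V(k)\subset[v_0,v_1]\}$ has probability $1-o(1)$. Under the same conditioning, the following hold for $h(y)=y^{-r}(\log y)^j$ with $r\ge0$ and integer $j\ge0$.*

*(a) If $r<a+1/\gamma$, then $\sum_{v\in\mathcal V(k)}|h(y_v)|=O_{\mathbb P}(1+N)$.*

*(b) If $2r<a+1/\gamma$ and $N\to\infty$, then $N^{-1}\sum_{v\in\mathcal V(k)}h(y_v)=\mathbb Eh(Y)+O_{\mathbb P}(N^{-\eta})$.*

*Proof.* For $v_0\le v\le v_1$, let $I_v$ indicate that $D_v=k$ and $|\Sigma_v/\sigma_v-1|\le\ell v^{-1/2}$. On the latter event, Lemma A.1(d) gives
$$
\mathbb E[I_v\mid\mathcal G_v]=k^{-1}\phi(y_v)\{1+O(\ell^3v^{-1/2}+\ell^2/k)\}.\tag{6}
$$
The relative error is also $o(1)$ uniformly, since $y_v\le1$ for $v\le J$ and $J$ is at least a power of $n$. Comparison with an integral gives
$$
k^{-1}\sum_{v_0\le v\le v_1}\phi(y_v)h(y_v)=N\{\mathbb Eh(Y)+O(n^{-\eta})\},
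$$
and likewise for $|h|$. Indeed, the integrand is piecewise monotone, has at worst an integrable power singularity, and decays exponentially in $y$.

Thus $\sum I_v$ has mean $(1+o(1))N$. Since $I_v$ is $\mathcal G_u$-measurable for $u<v$, its second moment is at most $(1+o(1))(N+N^2)$. Cauchy–Schwarz gives the first claim.

On $\Omega$, no member of $\mathcal V(k)$ exceeds $v_1$. By Lemma A.1(c), a member below $v_0$ exists with probability $O(v_0/k)$. Both this and $\mathbb P(\Omega^c)$ are $o(\min\{N,1\})$, which proves the second claim. Markov's inequality now gives (a).

For (b), the martingale sum $\sum h(y_v)(I_v-\mathbb E[I_v\mid\mathcal G_v])$ has variance $O(N)$. The errors in (6) contribute $O(Nn^{-\eta})$, because $v^{-1/2}=J^{-1/2}y_v^{-1/(2\gamma)}$. ∎

Since $\alpha\le a$, part (b) applies with $r=\alpha$, and part (a) gives
$$
\sum_{v\in\mathcal V(k)}(1+y_v^{-\alpha})\,e_v=O_{\mathbb P}\big(n^{-\eta}(1+N)\big).\tag{7}
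$$
Split $S_v=S_v^{\rm o}+S_v^{\rm y}$ into the contributions of older and younger neighbors. Split $T_k$ and $A$ in the same way.

**Lemma A.3 (Conditional neighbor sums).** *On $\Omega$, uniformly in $v_0\le v\le n/4$ and $u<v$,*
$$
p(v,u)\le\frac{CD_u}{\sigma_v},\qquad\sum_{w>v}D_w^2\,p(w,v)\le\frac{CD_v}{x_v},\qquad\mathbb E_DS^{\rm y}_v=q_v\{-a\log x_v-\delta+\tilde O(e_v)\}.\tag{8}
$$
*On $\Omega'$ these hold for all $v\le n/4$, with $\tilde O(1)$ in place of $C$, and*
$$
p(v,u)=q_u\sigma_v^{-1}\{1+\tilde O(e_v)\}.\tag{9}
$$
*If $\delta=0$, then $\hat\mu_0=\frac{m+1}2\log n+O_{\mathbb P}(1)$, and on $\Omega'$,*
$$
\mathbb E_DS^{\rm o}_v=\frac m{x_v}\{\hat\mu_0+1+(m+1)\log x_v+\tilde O(e_v)\}.\tag{10}
$$

*Proof.* Put $n'=\lfloor n-n^{3/4}\rfloor$. On $\Omega$, for $v_0-1\le w\le n'$,
$$
R_w=\sigma_w(1-x_w)\{1+O(\ell w^{-1/2}+\ell n^{-1/4})\}.
$$
With (1), this gives the first bound in (8). Since $x_{w+1}-x_w=(m/\sigma_w)(1+O(1/w))$, the ratio $m/R_w$ equals $(x_{w+1}-x_w)/(1-x_w)$ with the same relative error. The product in (1) then telescopes, and
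$$
p(w,v)=\frac{q_v}{\sigma_w(1-x_v)}\{1+O(\ell^2v^{-1/2}+\ell^2n^{-1/4})\},\qquad v<w\le n'.
$$
By (1), $p(w,v)$ is nonincreasing in $w$. Hence $p(w,v)\le Cq_v/\sigma_w$ for all $w>v$. Applying (5) on dyadic blocks gives the second bound.

In $\mathbb E_DS_v^{\rm y}=m\sum_{w>v}D_wp(w,v)$, the terms $w>n'$ contribute $\tilde O(q_vn^{-1/4})$. Summation by parts with $W_w=\Sigma_w-\Sigma_{w-1}$ gives
$$
\sum_{w>v}\frac{mW_w}{\sigma_w}=m\log\frac{\sigma_n}{\sigma_v}+\tilde O(v^{-1/2})=-a\log x_v+\tilde O(v^{-1/2}).
$$
Also $\sum_{w>v}m/\sigma_w=1-x_v+O(1/v)$. This completes (8).

On $\Omega'$, the inequality $R_w\ge D_1-mw$ handles $w<v_0$. Thus $1/R_w=\tilde O(1/\sigma_w)$ for all $w\le n/2$. This extends (8) to $v<v_0$, where $e_v\ge\ell^{-3}$. It also gives $\sum_{w\le v}m/R_w=\tilde O(x_v)$, which proves (9).

For $\delta=0$, summation by parts gives
$$
\frac1n\sum_{u=v}^wD_u(D_u+1)=m(m+1)\log\frac wv+O\Big(\frac1v+\frac{|\Delta_{v-1}|}v+\frac{|\Delta_w|}w+\sum_{u\ge v}\frac{|\Delta_u|}{u^2}\Big).\tag{11}
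$$
The sum of $D_u(D_u+1)$ over all vertices is $2m(n-1)(\hat\mu_0+1)$. Taking $v=1$ and $w=n$ gives the estimate of $\hat\mu_0$. Subtracting (11) with $w=n$ from the full sum gives, on $\Omega$,
$$
\sum_{u<v}D_uq_u=2mn\{\hat\mu_0+1+(m+1)\log x_v+\tilde O(e_v)\}.
$$
Now (10) follows from (9), since $\sigma_v=2mnx_v$ and $\hat\mu_0=\tilde O(1)$. ∎

**Lemma A.4 (Distinct degrees).** *Let $\mathcal K$ be the set of distinct degrees, and put $k_c=n^{\gamma/(1+\gamma)}$. Then $\log(|\mathcal K|/k_c)$ is tight. So is $\log(K/k_c)$, if $K$ is a uniform element of $\mathcal K$ or a quantile of $\mathcal K$ of fixed order in $(0,1)$.*

*Proof.* Lemma A.1(a) gives $\mathbb P(D_v\ge t)\le C_p(tx_v)^{-p}$, and hence $\mathbb E|\{v:D_v\ge t\}|\le Cnt^{-1/\gamma}$. For small $\epsilon$, the expected number of distinct degrees outside $[\epsilon k_c,k_c/\epsilon]$ is therefore $O(\epsilon k_c)$. By Lemma A.2, each $k\in[\epsilon k_c,2\epsilon k_c]$ is absent with probability at most $C\epsilon+o(1)$. So at least half of these values occur, with probability $1-O(\epsilon)-o(1)$. These two facts imply the claims. ∎

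### A.3 Proofs for Section 3

**Proof of Theorems 3.1 and 3.3.** By passing to subsequences, we may assume that each of $N$ and $k/n^{\gamma/2}$ is bounded or tends to infinity. We work on the event of Lemma A.2. When $N\to\infty$, we drop the conditioning on $n(k)>0$ and also work on $\Omega'$. In that case $n(k)=N\{1+O_{\mathbb P}(N^{-\eta})\}$. Sums over $v$ in this proof range over $\mathcal V(k)$.

*Younger neighbors.* Apply Proposition 2.2(i) with $f_s(u)=D_{v(s)}\mathbf 1\{u\in\mathcal V(k)\}$. By (8),
$$
\operatorname{Var}_D\sum_vS_v^{\rm y}\le Ck^2\sum_vy_v^{-1}=O_{\mathbb P}\big(k^2(1+N)\big).
$$
The mean in (8), together with (7) and Lemma A.2, gives $T_k^{\rm y}=a\log k+O_{\mathbb P}(1)$. If $N\to\infty$, it gives
$$
T_k^{\rm y}=a\log k-\delta-a\psi(a+1/\gamma)+o_{\mathbb P}(1).\tag{12}
$$

*Older neighbors when $N$ is bounded or $\delta>0$.* Choose $r\in(0,1]$ with $r<\alpha$, so that $\gamma(1+r)<1$. By (5) on dyadic blocks,
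$$
\sum_{u<v}D_u^{1+r}\le Cvx_v^{-1-r}+C\ell^2n^{\gamma(1+r)}.
$$
For a stub $s$ of $v$, (8) then gives
$$
\mathbb E_D(D_{\tau_s}/k)^r\le Cy_v^{-r}+C\ell^2J^{\gamma(1+r)-1}y_v^{-\alpha}\le C(y_v^{-r}+y_v^{-\alpha}).
$$
If $\delta>0$, take $r=1$. If $N$ is bounded, use subadditivity of $z^r$. In both cases Lemma A.2(a) yields $T_k^{\rm o}=O_{\mathbb P}(1)$. This proves part (iii) of both theorems.

From now on $\delta\le0$ and $N\to\infty$. Put $O_k=\sum_vS_v^{\rm o}$. By Lemma A.2(b),
$$
\rho:=\sum_v\frac m{\sigma_v}=\frac\gamma{Jk}\sum_vy_v^{-\alpha}=\frac{a+o_{\mathbb P}(1)}{k^2}.
$$

*Older neighbors when $k=O(n^{\gamma/2})$.* Proposition 2.2(i) and (8) give
$$
\operatorname{Var}_DO_k\le C\rho M_3=O_{\mathbb P}(n^{3\gamma}/k^2).
$$
If $\delta<0$, then $n^{-2\gamma}\sum_{u<v}D_uq_u\to\Lambda$ in probability, uniformly in $v\ge v_0$. By (9) and (7), $\mathbb E_DO_k=ak^{-2}n^{2\gamma}(\Lambda+o_{\mathbb P}(1))$. This dominates the standard deviation when $k\ll n^{\gamma/2}$. Dividing by $k\,n(k)\sim\kappa J$ proves Theorem 3.3(i).

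If $\delta=0$, then $N$ is at least a power of $n$. Averaging (10) with Lemma A.2(b) and (4) gives
$$
T_k^{\rm o}=\frac m{m+1}(\hat\mu_0+1)+m\psi(m+1)-m\log k+O_{\mathbb P}(kn^{-1/4})+o_{\mathbb P}(1).
$$
Adding (12) gives $T_k=\frac m{m+1}\hat\mu_0+O_{\mathbb P}(kn^{-1/4})+o_{\mathbb P}(1)$. This proves Theorem 3.1(i), and (2) for $k=O(n^{1/4})$.

*Older neighbors when $k\gg n^{\gamma/2}$.* Put $B=kN^{1/\alpha}$ and $U=nB^{-1/\gamma}$. Then $UB=k^2/\kappa$, $U\to\infty$ and $U/k\to0$. By Lemma A.1(c),
$$
\min\mathcal V(k)/U\xrightarrow{\mathbb P}\infty.\tag{13}
$$
Fix $\lambda$. Apply Proposition 2.2(ii) with $f_s(u)=e^{i\lambda D_u/B}$ for the stubs of $\mathcal V(k)$, and $f_s=1$ otherwise. The error is at most $C\rho^2\sum_{u\le v_1}D_u=\rho^2\tilde O(Jk)$. It tends to zero because $J\le n^{1/2}$ and $k^3\ge n^{3/4}$. Thus
$$
\mathbb E_De^{i\lambda O_k/B}=\prod_v(1+\zeta_v)^m+o_{\mathbb P}(1),\qquad\zeta_v=\sum_{u<v}p(v,u)(e^{i\lambda D_u/B}-1).\tag{14}
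$$

Let $F(z)=z(e^{i\lambda z}-1)$. On $\Omega$ we have $U^{-1}\sum_u|F(D_u/B)|=\tilde O(1)$. Insert (9) and replace $q_u$ by $D_u$, which changes $\zeta_v$ by $O(1/B)$. Using (7) and $N/B\le1/k$, we obtain
$$
\zeta_v=\frac1{cNy_v^\alpha}\cdot\frac1U\sum_{u<v}F(D_u/B)+\epsilon_v,\qquad\sum_v|\epsilon_v|=o_{\mathbb P}(1).\tag{15}
$$

To evaluate the inner sum, note that $D_u/B=x_uD_u\,(u/U)^{-\gamma}$, and define
$$
\Theta(t,w)=F(wt^{-\gamma})-i\lambda w^2t^{-1}\mathbf 1\{t>1\}\mathbf 1\{\delta=0\}.
$$
Then $|\Theta(t,w)|\le C(1+w^3)\min\{t^{-\gamma},t^{-1-\eta}\}$. With $G\sim\mathrm{Gamma}(a,1)$, we claim that
$$
\frac1U\sum_{u<v}\Theta(u/U,x_uD_u)\xrightarrow{\mathbb P}\int_0^\infty\mathbb E\,\Theta(t,G)\,dt\quad\text{uniformly in }v\in\mathcal V(k).\tag{16}
$$
By Lemma A.1(a), the terms with $u/U\notin[\epsilon,1/\epsilon]$ have small total absolute mean when $\epsilon$ is small. By (13), the sum includes all the remaining terms with probability tending to one. Centering those terms given $\mathcal G_u$ leaves a martingale sum of variance $O(1/U)$. By Lemma A.1(a) and (d), the conditional law of $x_uD_u$ converges in probability to that of $G$, uniformly over this range of $u$. The moment bounds give uniform integrability, and (16) follows.

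If $\delta<0$, the substitution $z=Gt^{-\gamma}$ shows that the limit in (16) is $\kappa\int_0^\infty(e^{i\lambda z}-1)z^{-1-\alpha}dz$. Since $\gamma\kappa\,\mathbb EY^{-\alpha}=a$, (15) gives
$$
m\sum_v\zeta_v\xrightarrow{\mathbb P}a\int_0^\infty(e^{i\lambda z}-1)z^{-1-\alpha}dz .
$$

If $\delta=0$, the same substitution gives the limit
$$
2\,\mathbb E[G^2\{\Psi(\lambda)-i\lambda\log G\}]=\kappa\{\Psi(\lambda)-i\lambda\psi(m+2)\}.
$$
We must restore the subtracted term $i\lambda n^{-1}\sum_{U<u<v}D_u^2$. By Lemma A.1(a) with $p=4$, both $\sup_{u\ge U-1}|\Delta_u|/u$ and $\sum_{u\ge U}|\Delta_u|/u^2$ tend to zero in probability. Also $\sum_{u<v}D_u=o(n)$ and $v/U=(Ny_v)^2$. By (11), the term equals $i\lambda\kappa\log(Ny_v)+o_{\mathbb P}(1)$, uniformly in $v$. Lemma A.2(b) and (4) now give
$$
m\sum_v\zeta_v=m\Psi(\lambda)+i\lambda m\Big(\log N-\frac1{m+1}\Big)+o_{\mathbb P}(1).
$$

In both cases, (15) and Lemma A.2(a) give $\sum_v|\zeta_v|^2=O_{\mathbb P}(N^{-1}\log^2N)+o_{\mathbb P}(1)$. So the product in (14) may be replaced by $\exp(m\sum_v\zeta_v)$. Hence $O_k/B\xrightarrow{d}\mathcal S_\alpha$ for $\delta<0$, and $O_k/B-m\log N\xrightarrow{d}\mathcal S_1-\frac m{m+1}$ for $\delta=0$. Finally,
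$$
T_k^{\rm o}=N^{1/\alpha-1}(O_k/B)\{1+O_{\mathbb P}(N^{-\eta})\}.
$$
Adding (12) proves part (ii) of both theorems and completes (2). ∎

**Proof of Corollary 3.2.** Theorem 3.1(iii) holds along every sequence, so it holds uniformly for $k\in[\epsilon n^{1/3},n^{1/3}/\epsilon]$. Count the degrees in this range that occur and satisfy $|T_k-m\log k|>M$. The expected count, divided by $n^{1/3}$, tends to zero as $n\to\infty$ and then $M\to\infty$. Lemma A.4 completes the proof. ∎

### A.4 Proof of Theorem 4.1

Here $\delta\le0$, $J=J_K$ and $v_1=J\ell^{1/\gamma}$. On $\Omega$, only vertices $v\le v_1$ enter the window. The next lemma is uniform in $K$, so it covers a data-dependent threshold.

**Lemma A.5 (Window sums).** *Let $h(x,k)=x^{-r}k^{r'}(\log x)^i(\log k)^j$, where $r,r'\ge0$, $\beta=r+r'\le1$, and $i,j\ge0$ are integers. With probability $1-o(1)$, for all $K\in[n^\varepsilon,n^{\gamma-\varepsilon}]$,*
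$$
\sum_{v:\,D_v\ge K}h(x_v,D_v)=\kappa n\int_K^\infty\frac{\mathbb Eh(Y/k,k)}{k^{1+1/\gamma}}\,dk+\tilde O\big(n^{\gamma\beta}+J^{1/2}K^\beta+JK^{\beta-1}\big).
$$

*Proof.* On $\Omega$ we may restrict to $K\le D_v\le\ell/x_v$, and each term is then $\tilde O(x_v^{-\beta})$. The vertices below $v_0$ contribute $\tilde O(n^{\gamma\beta})$. Center the other terms given $\mathcal G_v$. By the Azuma–Hoeffding inequality and a union bound over $K$, the centered sum is
$$
\tilde O\Big(\Big(\sum_{v\le v_1}x_v^{-2\beta}\Big)^{1/2}\Big)=\tilde O(n^{\gamma\beta}+J^{1/2}K^\beta).
$$
In the conditional means, use Lemma A.1(d) and replace the sums over $v$ and $k$ by integrals. Both steps cost $\tilde O(\sum_{v\le v_1}x_v^{-\beta}(v^{-1/2}+K^{-1}))$, which is within the stated error. Extending the integral to $v<v_0$ and to $kx_v>\ell$ costs $\tilde O(n^{\gamma\beta})$. We are left with
$$
\int_K^\infty\!\int_0^\infty k^{-1}\phi(kx_v)\,h(x_v,k)\,dv\,dk,
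$$
and the substitution $y=kx_v$ finishes the proof. ∎

We work on $\Omega'$ and on the events of this lemma. Since $\bar x$ and $\log K$ are $O(\log n)$, the lemma also applies after multiplying $h$ by powers of $g(k)$ or $\log(k/K)$. With $h=k$ it gives
$$
\bar x=\log K+1/\alpha+o(1),\qquad Q=(\kappa\alpha^{-3}+o(1))\,nK^{-\alpha}.\tag{17}
$$
With $h=x^{-\alpha}$ it gives, for $j=1,2$,
$$
m\sum_v\frac{g(D_v)^j}{\sigma_v}=a\int_K^\infty\frac{g(k)^j}{k^2}\,dk+o(1/K).\tag{18}
$$
The right side is $(\delta+o(1))/K$ for $j=1$. It is $(m+o(1))/K$ for $j=2$ and $\delta=0$.

**Proof of part (i).** On $\Omega'$ we have $M_3=n^{3/2+o(1)}$ and $\hat\mu_0=\tilde O(1)$. By (17),
$$
H^2=(m+1+o(1))\,M_3/K .\tag{19}
$$
The assumed range of $K$ makes both $\sqrt n$ and $J=n/K^2$ smaller than $H$ by a power of $n$. Also
$$
\sum_{v\le v_1}e_v/x_v=\tilde O(\sqrt n+J).\tag{20}
$$

*Conditional mean.* By (8) and (10), $\mathbb E_DS_v=\mu(x_v,D_v)+\tilde O(e_v/x_v)$, where
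$$
\mu(x,k)=\frac mx\{\hat\mu_0+1+(m+1)\log x\}-mk\log x .
$$
By (4), the logarithms from the older and younger neighbors cancel exactly:
$$
\mathbb E_Y\,\mu(Y/k,k)=\frac m{m+1}\hat\mu_0\,k\qquad\text{for every }k .
$$
By (3), we may subtract $\frac m{m+1}\hat\mu_0D_v$ from each $S_v$ without changing $A$. The function $g(k)\{\mu(x,k)-\frac m{m+1}\hat\mu_0k\}$ is a combination of those in Lemma A.5, with $\beta=1$ and coefficients $\tilde O(1)$. Its integral term vanishes. With (20), this gives $\mathbb E_DA=\tilde O(\sqrt n+J)=o(H)$.

*Younger neighbors.* Proposition 2.2(i), with $f_s(u)=D_{v(s)}g(D_u)$, and (8) give
$$
\operatorname{Var}_DA^{\rm y}=\tilde O\Big(\sum_{v\le v_1}x_v^{-2}\Big)=\tilde O(n)=o(H^2).
$$

*Older neighbors.* We have $A^{\rm o}=\sum_sg(D_{v(s)})D_{\tau_s}$. Apply Proposition 2.2(ii) with $f_s(u)=\exp\{i\lambda g(D_{v(s)})D_u/H\}$. By (10), $\omega_s(u)=\tilde O(1/(x_uH))$, and it vanishes unless $v(s)\le v_1$. Since $\sum_{2\le v\le v_1}1/R_{v-1}=\tilde O(1/K)$, the decoupling error is
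$$
\tilde O\Big(K^{-2}H^{-2}\sum_ux_u^{-3}\Big)=\tilde O(1/K).
$$
We may therefore treat the destinations as independent. For a stub of $v$, (9) gives $\mathbb E_DD_{\tau_s}^2=M_3\sigma_v^{-1}\{1+\tilde O(e_v)\}$. The squared mean is $\tilde O(x_v^{-2})$, which is absorbed in the error. By (18) and (20), the variances of the summands add up to $(m+o(1))M_3/K$. Each summand is $\tilde O(\sqrt n)=o(H)$. Lindeberg's theorem and (19) give the limit $\mathcal N(0,m/(m+1))$. ∎

**Proof of part (ii).** Rewiring leaves $g$ and $H$ unchanged. Let $\pi$ be the matching of the $L=2m(n-1)$ half-edges. For a half-edge $j$ at vertex $v$, put $d_j=D_v$ and $g_j=g(D_v)$. Then $A=\sum_jd_jg_{\pi(j)}$, $\sum_jg_j=0$ and $\sum_jg_j^2=Q$. We have $\mathbb E_Dg_{\pi(j)}^2\le Q/(L-1)$, and for $i\ne j$,
$$
\mathbb E_D\,g_{\pi(i)}g_{\pi(j)}=\frac{g_ig_j}{L-1}+\frac{(g_i+g_j)^2+g_i^2+g_j^2-Q}{(L-1)(L-3)} .
$$
By Cauchy–Schwarz, $\mathbb E_D(\sum_{j\in E}d_jg_{\pi(j)})^2\le CQL^{-1}\sum_{j\in E}d_j^2$ for every set $E$ of half-edges. Lemma A.1 gives $\sum_{v>v_0}D_v^3=o_{\mathbb P}(M_3)$. Hence the half-edges at vertices $v>v_0$ contribute $o_{\mathbb P}(H)$ to $A$.

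There are $\tilde O(\sqrt n)$ other half-edges. Give each an independent uniform proposal for its partner, and build the matching sequentially, using the proposal whenever it is available. The expected number of unused proposals is $\tilde O(1)$, and each changes the sum by $\tilde O(\sqrt n)$. The sum formed from the proposals has independent centered terms of size $o(H)$. Its variance is $QL^{-1}\sum_{v\le v_0}D_v^3=(1+o_{\mathbb P}(1))H^2$. Lindeberg's theorem completes the proof. ∎

**Proof of part (iii).** On $\Omega'$ we have $M_2=n^{2\gamma+o(1)}$ and $\sum_{u<v}D_uq_u=M_2\{1+\tilde O(v^{1-2\gamma})\}$. Also $\sum_{v\le v_1}(e_v+v^{1-2\gamma})/\sigma_v=O(n^{-\eta}/K)$. By (9) and (18),
$$
\mathbb E_DA^{\rm o}=(\delta+o(1))M_2/K .
$$
Proposition 2.2(i) gives $\operatorname{Var}_DA^{\rm o}=\tilde O(n^{3\gamma}/K)$, and (8) gives $\mathbb E_D|A^{\rm y}|=\tilde O(JK)$. Both are negligible on the scale $M_2/K=KJ^{2\gamma}n^{o(1)}$. Hence $A=(\delta+o_{\mathbb P}(1))M_2/K$.

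By (17), $H^2=\tilde O(n^{3\gamma}K^{-\alpha})$. Since $K=n^{\gamma/(1+\gamma)+o_{\mathbb P}(1)}$ by Lemma A.4, with probability tending to one
$$
-Z_4\ge n^{\gamma/2-o(1)}K^{\alpha/2-1}\ge n^{(1-\gamma)^2/(2+2\gamma)-o(1)} .
$$
The right side tends to infinity. ∎
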